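\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}

\title{A Short Proof of the Minimax Regret Formula\\ for Evidence Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A planner adopts a policy when a weighted average of estimates from other populations is nonnegative. How large can her regret be? Ishihara and Kitagawa (2021) give an exact formula in terms of the maximum bias and the standard deviation of the average, and thereby characterize the minimax regret weights. I prove their theorem in two displayed equations. The proof holds the probability of adoption fixed, which makes each of the two possible losses affine in the bias. It uses only one of their two conditions on the parameter space, and it expresses maximum regret as a supremum of linear functions of bias and standard deviation. This expression also gives short, self-contained proofs of their four other theorems.
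\end{abstract}

\section{Introduction}\label{sec:intro}

Policy decisions often rest on studies conducted elsewhere. Pooling many studies reduces noise, but it brings in populations that differ from the one the policy will affect. What combination of bias and noise does a planner who minimizes maximum regret care about?

\citet{IK21}, hereafter IK, answer this question for rules that adopt the policy when a weighted average $\sum_k w_k\hat\tau_k$ of Gaussian estimates is nonnegative. Let $b$ and $s$ be the maximum bias and the standard deviation of this average, and let $\Phi$ be the standard normal distribution function. IK assume that the parameter space is symmetric about the origin and invariant to adding a common constant to all treatment effects. Their main result, Theorem 1, is that the minimax regret weights minimize
\begin{equation}\label{eq:IK}
s\cdot\eta(b/s),\qquad\text{where}\quad \eta(a)\equiv\sup_{t\ge0}\,t\,\Phi(a-t),
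\end{equation}
because this quantity is the maximum regret of the rule.

IK's derivation holds the effect on the target population fixed. It writes regret in terms of the sign of that effect, discards negative effects by symmetry, slices the parameter space at each positive effect, and moves the optimization over a slice inside $\Phi$. It then uses invariance to compare the slices, and symmetry again to turn a minimum into a maximum.

This paper instead holds the \textit{probability of adoption} fixed. The bias then never appears inside $\Phi$, and it enters each of the two possible losses affinely. A single use of invariance shows that the maximum regret is
\begin{equation}\label{eq:G}
G(b,s)\equiv\sup_{v\in\mathbb R}\,(b+sv)\,\Phi(-v),
\end{equation}
which is (\ref{eq:IK}) after a shift of variable. The argument does not use symmetry of the parameter space, the existence of a worst-case parameter, or the monotonicity of $\Phi$.

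IK's derivation is already elementary, so the number of lines saved on Theorem 1 alone is small. The saving grows when the theorem is put to use. To extract convexity and bounds from (\ref{eq:IK}), IK study an implicitly defined maximizer, apply the envelope theorem, and evaluate $\eta$ and $\Phi$ numerically. In (\ref{eq:G}), convexity is immediate and each bound takes a line or two. The same expression gives a direct proof of their comparison with unrestricted rules, for which IK rely on minimax theorems from two other papers.

Section \ref{sec:main} sets up the problem and contains the whole proof of the main theorem. Section \ref{sec:ext} states the comparisons with other rules, and Section \ref{sec:conclusion} concludes. The Appendix proves Theorems \ref{thm:finite}--\ref{thm:global}; none of it is needed for Theorem \ref{thm:main}. Each theorem carries the same number as its counterpart in the revised version of IK.

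\subsection{Related Literature}

The problem belongs to the theory of statistical treatment choice developed by \citet{Manski04}, and IK's formulation responds to the proposal of patient-centered meta-analysis in \citet{Manski20}. \citet{Tetenov12} studies the function $\eta$ for a single Gaussian signal. \citet{IKurisu22} bound the regret of shrinkage rules by a calculation similar to IK's, and note that the supremum defining $\eta$ can be taken over the whole real line. For recent accounts of the area, see \citet{Opocher26} and \citet{QS26}. IK's own derivation is the simplest earlier proof of their theorem that I know.

In method, the closest papers are \citet{Stoye12}, \citet{Yata21}, and \citet{MQS26}, who find minimax regret rules among all decision rules. Stoye treats one signal. Yata treats convex symmetric parameter spaces using the modulus of continuity of \citet{Donoho94}. \citet{MQS26} give explicit solutions for Lipschitz evidence aggregation. The idea of maximizing regret first with the mean of the signal held fixed comes from this literature; \citet{MQS26} study it under the name \textit{profiled regret}. The linear functions in (\ref{eq:G}) also appear, for $v\ge0$ and as lower bounds on $\eta$, in IK's Lemma 1. What I add is the observation that, under invariance alone, profiling produces exactly these linear functions, so that IK's theorems can be proved from them directly.

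\section{Minimax regret aggregation rule}\label{sec:main}

\subsection{Setting}

The planner observes $\mathbf D=(\hat\tau_1,\dots,\hat\tau_K)$, whose components are independent with
\[
\hat\tau_k\sim\mathcal N(\tau_k,\sigma_k^2),\qquad k=1,\dots,K,
\]
and known $\sigma_k>0$. The effect of the policy on her own population, net of cost, is $\tau_0$. The vector $\bm\tau=(\tau_0,\tau_1,\dots,\tau_K)'$ lies in a known nonempty set $\mathcal T\subset\mathbb R^{K+1}$.

\begin{Assumption}[Invariance]\label{as:inv}
If $\bm\tau\in\mathcal T$ and $c\in\mathbb R$, then $(\tau_0+c,\dots,\tau_K+c)'\in\mathcal T$.
\end{Assumption}

IK impose this condition together with symmetry, $\mathcal T=-\mathcal T$. Neither their theorem nor the one below requires $\mathcal T$ to be convex.

\begin{Example}\label{ex:lip}
Given covariates $x_0,\dots,x_K$ and $C>0$, the Lipschitz space
\[
\mathcal T_C\equiv\{\bm\tau:|\tau_k-\tau_l|\le C\|x_k-x_l\|\ \text{for all }0\le k,l\le K\}
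\]
is invariant and symmetric. Adding an order restriction such as $\tau_0\le\tau_1$ preserves invariance but generally destroys symmetry.
\end{Example}

\subsection{Welfare and regret}

A treatment rule is a measurable function $\hat\delta:\mathbb R^K\to[0,1]$. It adopts the policy with overall probability $p=E_{\bm\tau}[\hat\delta(\mathbf D)]$, and so gains $\tau_0p$ over the status quo. A planner who knew $\tau_0$ would gain $\max\{\tau_0,0\}$. Regret is the difference,
\begin{equation}\label{eq:regret}
R(\bm\tau,\hat\delta)=\max\{\tau_0(1-p),\,-\tau_0p\}.
\end{equation}
Write $\bar R(\hat\delta)\equiv\sup_{\bm\tau\in\mathcal T}R(\bm\tau,\hat\delta)$ for the maximum regret.

\subsection{The maximum regret of a linear aggregation rule}\label{subsec:proof}

\begin{Definition}[IK]
Let $\mathcal W\equiv\{\bm w\in\mathbb R^K:\sum_{k=1}^Kw_k=1\}$. The linear aggregation rule with weights $\bm w\in\mathcal W$ is $\hat\delta_{\bm w}(\mathbf D)\equiv\mathbf 1\{\sum_{k=1}^Kw_k\hat\tau_k\ge0\}$.
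\end{Definition}

The weights may be negative. The standard deviation and maximum bias of the weighted average are
\[
s(\bm w)\equiv\Big(\sum_{k=1}^Kw_k^2\sigma_k^2\Big)^{1/2}>0,\qquad
b(\bm w)\equiv\sup_{\bm\tau\in\mathcal T}\Big|\sum_{k=1}^Kw_k\tau_k-\tau_0\Big|\in[0,\infty].
\]
Under IK's assumptions, $b(\bm w)$ agrees with their definition.\footnote{They take the supremum of $\sum_kw_k\tau_k$ over $\bm\tau\in\mathcal T$ with $\tau_0=0$. Subtracting $\tau_0$ from every coordinate preserves the bias, and negating $\bm\tau$ reverses its sign.}

Here is the proof of the main theorem. Fix $\bm w\in\mathcal W$ and abbreviate $s=s(\bm w)$ and $b=b(\bm w)$. For $\bm\tau\in\mathcal T$, let $v=\sum_kw_k\tau_k/s$ be the standardized mean of the average and $\beta=\sum_kw_k\tau_k-\tau_0$ its bias. Then $p=\Phi(v)$ and $\tau_0=sv-\beta$, so (\ref{eq:regret}) reads
\begin{equation}\label{eq:step1}
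R(\bm\tau,\hat\delta_{\bm w})=\max\big\{(sv-\beta)\,\Phi(-v),\ (\beta-sv)\,\Phi(v)\big\}.
\end{equation}
Adding $c$ to every coordinate of $\bm\tau$ leaves $\beta$ unchanged and adds $c/s$ to $v$. By Assumption \ref{as:inv}, every attainable $\beta$ therefore occurs together with every $v\in\mathbb R$. Take the supremum of each term in (\ref{eq:step1}), renaming $v$ as $-v$ in the second:
\begin{equation}\label{eq:step2}
\bar R(\hat\delta_{\bm w})=\sup_{v\in\mathbb R}\ \sup_{\beta}\ \max_{\pm}\ (sv\pm\beta)\,\Phi(-v)=\sup_{v\in\mathbb R}\,(sv+b)\,\Phi(-v).
\end{equation}
Setting $t=v+b/s$ turns the right-hand side into $s\,\eta(b/s)$, since negative $t$ contributes only negative values. If $b=\infty$, both expressions are infinite, with the convention $\eta(\infty)=\infty$. This proves the following result.

\begin{Theorem}\label{thm:main}
Under Assumption \ref{as:inv}, every $\bm w\in\mathcal W$ satisfies
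\[
\bar R(\hat\delta_{\bm w})=G\big(b(\bm w),s(\bm w)\big)=s(\bm w)\cdot\eta\left(\frac{b(\bm w)}{s(\bm w)}\right).
\]
Consequently, weights $\bm w_{\mathrm{minimax}}$ attain minimax regret among linear aggregation rules if and only if
\[
\bm w_{\mathrm{minimax}}\in\arg\min_{\bm w\in\mathcal W}\left\{s(\bm w)\cdot\eta\left(\frac{b(\bm w)}{s(\bm w)}\right)\right\}.
\]
\end{Theorem}

The shape of the criterion comes with the proof. As a supremum of linear functions, $G$ is convex and positively homogeneous in $(b,s)\in[0,\infty)^2$. In particular, $\eta(a)=G(a,1)$ is convex. It is also nondecreasing and $1$-Lipschitz, because all the slopes $\Phi(-v)$ lie between zero and one.

One study with bounded bias is enough to make the optimization well posed.

\begin{Assumption}\label{as:bdd}
There is an index $k\in\{1,\dots,K\}$ with $\sup_{\bm\tau\in\mathcal T}|\tau_k-\tau_0|<\infty$.
\end{Assumption}

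This is IK's Assumption 2, with $k$ independent of $\bm\tau$ as in their proof.

\begin{Theorem}\label{thm:finite}
Under Assumptions \ref{as:inv} and \ref{as:bdd}, $\inf_{\bm w\in\mathcal W}\bar R(\hat\delta_{\bm w})$ is finite and is attained.
\end{Theorem}

\begin{Remark}
The same proof covers the rule $\mathbf 1\{\alpha+\sum_kw_k\hat\tau_k+\sigma_ZZ\ge0\}$, where $Z$ is an independent standard normal variable. One replaces $s^2$ by $s^2+\sigma_Z^2$ and adds $\alpha$ to the mean, and hence to $\beta$. For symmetric $\mathcal T$ the maximum regret is
\[
G\Big(b(\bm w)+|\alpha|,\ \sqrt{s^2(\bm w)+\sigma_Z^2}\Big),
\]
which contains the formulas in IK's Remark 1 and Corollary 1.
\end{Remark}

\begin{Remark}
Symmetry can also be removed from IK's theorem after the fact, by applying it to $\mathcal T\cup(-\mathcal T)$ and noting that $R(\cdot,\hat\delta_{\bm w})$ is even. The real use of symmetry is to justify $\alpha=0$. Without it, and when the bias is bounded, an optimal intercept centers the range of the bias at zero.
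\end{Remark}

\section{Consequences and discussion}\label{sec:ext}

\subsection{Comparison with the minimax MSE rule}

The maximum mean squared error (MSE) of $\sum_kw_k\hat\tau_k$ as an estimator of $\tau_0$ is $b^2(\bm w)+s^2(\bm w)$. Let $\bm w_{\mathrm{MSE}}$ minimize it over $\mathcal W$. The next theorem relates this criterion to regret. Its lower bounds are single terms of the supremum in (\ref{eq:G}), and its last upper bound is an instance of Markov's inequality.\footnote{In the first lower bound of IK's Theorem 3, $b$ and $s$ are interchanged. This is a misprint: at $b=v=0$ it would give $1/2\le\eta(0)$, whereas $\eta(0)\simeq0.17$. Their Lemma 1 yields the version stated here.}

\begin{Theorem}\label{thm:bounds}
Under Assumption \ref{as:inv}, for every $\bm w\in\mathcal W$ and $v\in\mathbb R$, with $b=b(\bm w)$ and $s=s(\bm w)$,
\begin{align}
\Phi(-v)\,b+v\,\Phi(-v)\,s\ &\le\ \bar R(\hat\delta_{\bm w})\ \le\ b+\eta(0)\,s,\label{eq:lin}\\
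\eta(0)\sqrt{b^2+s^2}\ &\le\ \bar R(\hat\delta_{\bm w})\ \le\ \sqrt{b^2+s^2}.\label{eq:rmse}
\end{align}
\end{Theorem}

Choosing the weights by MSE therefore costs at most a universal factor.

\begin{Theorem}\label{thm:mse}
Under Assumptions \ref{as:inv} and \ref{as:bdd},
\[
1\ \le\ \frac{\bar R(\hat\delta_{\bm w_{\mathrm{MSE}}})}{\bar R(\hat\delta_{\bm w_{\mathrm{minimax}}})}\ \le\ \frac1{\eta(0)}.
\]
\end{Theorem}

\subsection{Comparison with unrestricted rules}

Let $R^*\equiv\inf_{\hat\delta}\bar R(\hat\delta)$, where the infimum runs over all rules, randomized or not. The cost of restricting attention to linear aggregation is measured by
\[
\rho\equiv\bar R(\hat\delta_{\bm w_{\mathrm{minimax}}})/R^*.
\]

\begin{Theorem}\label{thm:global}
Let $\mathcal T=\mathcal T_C$ as in Example \ref{ex:lip}, and put $b_k\equiv C\|x_k-x_0\|$. Suppose that $b_1<b_k$ for all $k\ge2$, and let $a\equiv b_1/\sigma_1$. Then
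\[
1\ \le\ \rho\ \le\ \bar\rho(a)\equiv
\begin{cases}
1&\text{if }a\le\sqrt{\pi/2},\\
2\eta(a)/a&\text{if }a>\sqrt{\pi/2}.
\end{cases}
\]
The function $\bar\rho$ is strictly increasing on $[\sqrt{\pi/2},\infty)$ and is everywhere less than $2$.
\end{Theorem}

IK obtain this result from the optimal rules of \citet{Yata21} and \citet{MQS26}. The proof in the Appendix borrows the two-point priors used in that literature and the weights in Proposition 1 of \citet{MQS26}, but it assumes none of their results. The lower bound from a two-point prior is one term of the supremum in (\ref{eq:G}), and it only remains to choose the prior so that this term is the largest.

\section{Conclusion}\label{sec:conclusion}

IK's formula rests on two facts. At a fixed probability of adoption, each possible loss is affine in the bias. Under invariance, the bias places no restriction on that probability. Together they give the formula and its convexity at once.

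The second fact fails when treatment effects are bounded. Equation (\ref{eq:step1}) still holds, so $G(b,s)$ remains an upper bound on maximum regret. The attainable values of $v$ then depend on $\beta$, however, and the argument no longer gives equality.

\appendix
\renewcommand{\thesection}{Appendix \Alph{section}}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\section{Proofs and a Lemma}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
Note that $\eta(0)=\sup_vv\,\Phi(-v)\in(0,\infty)$. Dropping the term in $b$ from (\ref{eq:G}), or maximizing the two terms separately, gives
\begin{equation}\label{eq:crude}
\eta(0)\,s\ \le\ G(b,s)\ \le\ b+\eta(0)\,s.
\end{equation}
By the upper bound, putting all weight on the study in Assumption \ref{as:bdd} yields finite maximum regret. By the lower bound, $\bar R(\hat\delta_{\bm w})\to\infty$ as $\|\bm w\|\to\infty$. Being a supremum of continuous functions of $\bm w$, it is lower semicontinuous, so it attains its infimum on the closed set $\mathcal W$.
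\end{proof}

Let $\phi$ be the standard normal density and define the Mills ratio
\[
m(v)\equiv\frac{\Phi(-v)}{\phi(v)}=\int_0^\infty e^{-vu-u^2/2}\,du.
\]
The integral shows that $m$ is positive and decreasing, that $m(0)=\sqrt{\pi/2}$, and that $m(v)<1/v$ for $v>0$. The following first-order condition is standard and is also used by IK.

\begin{Lemma}\label{lem:foc}
For $0\le b<\infty$ and $s>0$, the supremum in (\ref{eq:G}) is attained at exactly one point, the unique solution of $b+sv=s\,m(v)$.
\end{Lemma}

\begin{proof}
The derivative of $(b+sv)\Phi(-v)$ is $\phi(v)\{s\,m(v)-b-sv\}$. The expression in braces is continuous and decreases strictly from $+\infty$ to $-\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bounds}]
If $b=\infty$, every member of the inequalities is infinite, so let $b<\infty$. The bounds (\ref{eq:lin}) follow from Theorem \ref{thm:main} and (\ref{eq:crude}).

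Let $v_0$ maximize $v\,\Phi(-v)$. Lemma \ref{lem:foc} gives $0<v_0=m(v_0)<1/v_0$, so $v_0<1$. Hence
\[
G(b,s)\ge(b+sv_0)\,\Phi(-v_0)\ge\eta(0)(b+s)\ge\eta(0)\sqrt{b^2+s^2}.
\]
Finally, for a standard normal $Z$ and any $v\in\mathbb R$,
\[
(b+sv)\,\Phi(-v)\le E\big[(b+sZ)\mathbf 1\{Z\ge v\}\big]\le E|b+sZ|\le\sqrt{b^2+s^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mse}]
The first inequality holds by the definition of $\bm w_{\mathrm{minimax}}$. For the second, the two sides of (\ref{eq:rmse}) give
\[
\bar R(\hat\delta_{\bm w_{\mathrm{MSE}}})\le\min_{\bm w\in\mathcal W}\sqrt{b^2(\bm w)+s^2(\bm w)}\le\bar R(\hat\delta_{\bm w_{\mathrm{minimax}}})/\eta(0).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:global}]
Recall that $b_0=0$. Since $|b_k-b_l|\le C\|x_k-x_l\|$, the space $\mathcal T_C$ contains $(b_0,\dots,b_K)'$ and also $\pm\bm\tau(t)$ for every $t>0$, where
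\[
\tau_k(t)\equiv\max\{t-b_k,0\},\qquad k=0,\dots,K.
\]
For nonnegative weights we have $b(\bm w)=\sum_kw_kb_k$: the constraints $|\tau_k-\tau_0|\le b_k$ give the upper bound, and $(b_0,\dots,b_K)'$ attains it. Both cases below show that $R^*>0$, so $\rho$ is well defined and at least one.

\medskip
\noindent\textit{Case 1: $a<\sqrt{\pi/2}$.} For $t>b_1$, take $\bm w\in\mathcal W$ with $w_k$ proportional to $\tau_k(t)/\sigma_k^2$. Put $b=b(\bm w)$, $s=s(\bm w)$, and $v=\sum_kw_k\tau_k(t)/s>0$. All three are continuous in $t$. Because $w_k>0$ only where $\tau_k(t)=t-b_k$, we have $sv=t-b$.

Let $f_\pm$ be the density of $\mathbf D$ under $\pm\bm\tau(t)$. Every rule satisfies
\[
2\bar R(\hat\delta)\ \ge\ R(\bm\tau(t),\hat\delta)+R(-\bm\tau(t),\hat\delta)\ =\ t\int\big\{(1-\hat\delta)f_++\hat\delta f_-\big\}.
\]
The integrand is minimized pointwise by $\mathbf 1\{f_+\ge f_-\}$. This rule is $\hat\delta_{\bm w}$, since $\log(f_+/f_-)=2\sum_k\tau_k(t)\hat\tau_k/\sigma_k^2$. Its regret at each of the two points is $t\,\Phi(-v)$. Thus
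\begin{equation}\label{eq:sandwich}
(b+sv)\,\Phi(-v)\ \le\ R^*\ \le\ \bar R(\hat\delta_{\bm w})\ =\ G(b,s).
\end{equation}
By Lemma \ref{lem:foc}, the two ends agree if $h(t)\equiv s\,m(v)-t$ vanishes.

For $t$ just above $b_1$, all weight is on study 1, so $s=\sigma_1$ and $v=(t-b_1)/\sigma_1$. Hence $h(t)\to\sigma_1\sqrt{\pi/2}-b_1>0$ as $t\downarrow b_1$. On the other hand, $h(t)\le\sqrt{\pi/2}\,\max_k\sigma_k-t$, which is negative for large $t$. So $h$ has a zero, and at that zero (\ref{eq:sandwich}) gives $\rho=1$.

\medskip
\noindent\textit{Case 2: $a\ge\sqrt{\pi/2}$.} The points $\pm\bm\tau(b_1)=\pm(b_1,0,\dots,0)'$ generate the same distribution of $\mathbf D$. The regrets of any rule at these points therefore sum to $b_1$, and $R^*\ge b_1/2$. Putting all weight on study 1 gives maximum regret $G(b_1,\sigma_1)$. With $g(u)\equiv G(1,u)$, homogeneity yields
\[
\rho\ \le\ 2G(b_1,\sigma_1)/b_1\ =\ 2g(1/a)\ =\ 2\eta(a)/a.
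\]
The function $g$ is finite and convex on $[0,\infty)$, and $g(0)=1$. Taking $v=0$ in (\ref{eq:G}) shows that $g\ge1/2$. By Lemma \ref{lem:foc}, equality holds exactly when $u\,m(0)=1$, that is, at $u=\sqrt{2/\pi}$. Convexity then forces $g$ to decrease strictly from $1$ to $1/2$ on $[0,\sqrt{2/\pi}]$. Hence $2g(1/a)$ equals $1$ at $a=\sqrt{\pi/2}$, increases strictly thereafter, and stays below $2$.
\end{proof}

\end{document}
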